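# A Short Proof of the Mahalanobis Formula for Target-dependent Membership Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed-target Membership Inference (MI) game, an attacker sees a statistic and must decide whether a given record contributed to it. For the high-dimensional empirical mean, Azize and Basu (2025) express the optimal advantage and trade-off function through the Mahalanobis distance of that record. Their proof combines an Edgeworth expansion, fourth-order moment computations and the Lindeberg–Feller theorem. We give a short, self-contained proof that uses none of them. It rests on one exact identity, which shows that inserting the target multiplies the density of each output coordinate by a linear function, up to a second-order error. The proof needs three moments instead of $4+\delta$, treats continuous and lattice data together, and allows a few coordinates to carry all the leakage. We also make explicit a regularity hypothesis that the original proof uses tacitly, and show that the formula is false without such a hypothesis.

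## 1 INTRODUCTION

Published averages can reveal who took part in a study (Homer et al., 2008; Dwork et al., 2015). Sankararaman et al. (2009) determined the power of the optimal attack, the Likelihood Ratio (LR) test, for Bernoulli data and a random target. Azize and Basu (2025) treat a *fixed* target and general product distributions. Their main theorem states that the attack is asymptotically as powerful as a test between two unit-variance Gaussians, whose separation is the rescaled Mahalanobis distance of the target. For Gaussian data the LR has a closed form (Leemann et al., 2023; Michel et al., 2026). For general data, the original argument is the only one we know of.

The difficulty is one of precision. With $n$ samples, each output coordinate differs from a Gaussian by about $n^{-1/2}$, which is also the size of the target's effect on it. These errors accumulate over a number of coordinates proportional to $n$. Azize and Basu therefore expand the densities with and without the target to precision $o(1/n)$, and then check that the non-Gaussian terms drop out. This leads to the question:

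> *Can this cancellation be obtained without computing the terms that cancel?*

**Our contributions** give a positive answer.

1. *Linearising the likelihood ratio.* We compare the two output densities directly with each other. By symmetry of the samples, the error of the linear approximation has an explicit Fourier transform with a double zero at the origin (Lemma B.3).

2. *A short proof of the leakage formula.* We deduce that the LR score of each coordinate has nearly the same characteristic function as in the Gaussian model (Lemma B.4). Multiplying over the coordinates proves the theorem. Table 1 compares the two proofs.

3. *Identifying the hypotheses.* Moment assumptions alone do not imply the formula (Section 4). As a complement, we characterise exactly when it holds for identically distributed coordinates with three moments.

**Table 1: Ingredients of the two proofs**

| | AZIZE AND BASU | THIS PAPER |
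|---|---|---|
| Density estimate | Edgeworth expansion to $o(1/n)$, cited | First-order Fourier bound, proved |
| Moments of the LR score | Computed under both hypotheses | Not needed |
| Combining coordinates | Lindeberg–Feller theorem, twice | One product inequality |
| Moments assumed | $4+\delta$ | $3$ |
| Bernoulli and other lattice data | Outside the density argument | Included |

## 2 MEMBERSHIP INFERENCE GAMES

We recall the fixed-target game (Ye et al., 2022; Azize and Basu, 2025) and its performance metrics.

**Fixed-target MI game.** Fix a distribution $\mathcal D$ on $\mathbb R^d$ and a target $z^\star\in\mathbb R^d$. Under $H_0$, the dataset consists of $n$ independent samples from $\mathcal D$. Under $H_1$, one sample is replaced by $z^\star$. The attacker observes the empirical mean $\hat\mu_n$, whose laws under the two hypotheses are $\mathbb P_0$ and $\mathbb P_1$.

**Performance metrics.** The LR score $\ell_n\in[-\infty,\infty]$ is the logarithm of the ratio of the densities of $\mathbb P_1$ and $\mathbb P_0$ with respect to a common dominating measure. The *leakage* is the advantage of the best attacker,
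$$\xi_n\triangleq\mathrm{TV}(\mathbb P_0,\mathbb P_1)=\mathbb P_0(\ell_n\le0)-\mathbb P_1(\ell_n\le0).$$
The *trade-off function* is
$$\mathrm{Pow}_n(\alpha)\triangleq\sup\{\mathbb P_1(\ell_n>y):y\in\mathbb R,\ \mathbb P_0(\ell_n>y)\le\alpha\}.$$

## 3 TARGET-DEPENDENT LEAKAGE OF THE EMPIRICAL MEAN

We state the theorem, outline its proof, and relate the argument to earlier work.

**Notations and the asymptotic regime.** Let $n,d\to\infty$ with $d/n\to\tau\in(0,\infty)$. Let $\mathcal D=\bigotimes_{j=1}^d\mathcal D_j$, where $\mathcal D_j$ has mean $\mu_j$ and variance $\sigma_j^2>0$. The laws and the target may depend on $n$. For $Z\sim\mathcal D$, put
$$X_j\triangleq\frac{Z_j-\mu_j}{\sigma_j},\qquad a_j\triangleq\frac{z_j^\star-\mu_j}{\sigma_j},\qquad m^\star\triangleq\lim_{n,d}\frac1n\sum_{j=1}^d a_j^2 .$$
The sum $\sum_j a_j^2$ is the squared Mahalanobis distance of the target. We write $\Phi$ and $\gamma$ for the standard normal distribution function and density, and $\gamma_h(x)\triangleq\gamma(x-h)$.

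**Assumptions on the data-generating distribution.** There are constants $B\ge1$ and $k\in\mathbb N$ such that the following hold for all $j$ and $n$. Here $Y_j$ is a sum of $k$ independent copies of $X_j$.

- **(A1)** $\mathbb E|X_j|^3\le B$.
- **(A2)** One of the following alternatives holds.
  - *Continuous case:* $Y_j$ has a density bounded by $B$.
  - *Lattice case:* $X_j\in a_j+b_j\mathbb Z$ almost surely for some $b_j\in[1/B,B]$, and $Y_j$ has two atoms at distance $b_j$, each of mass at least $1/B$.

Assumption (A1) is weaker than a bound on the $(4+\delta)$-th moments of the $X_j$. Azize and Basu do not list (A2). However, its continuous case is the hypothesis of the Edgeworth theorem that they apply (Petrov, 1975, Chapter VII, Theorem 15), taken uniformly over the coordinates whose remainders they sum. Section 4 shows that neither this hypothesis nor its uniformity can be dropped. The lattice case covers, for instance, binary targets and Bernoulli data with parameters bounded away from $0$ and $1$, as in their experiments.

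**Main result.**

**Theorem 3.1** (Target-dependent leakage; Azize and Basu, 2025, Theorem 3.1). *Assume (A1), (A2) and $0<m^\star<\infty$. Then*
$$\lim_{n,d}\xi_n=\Phi\Big(\frac{\sqrt{m^\star}}2\Big)-\Phi\Big(-\frac{\sqrt{m^\star}}2\Big).\tag{1}$$
*For every $\alpha\in(0,1)$,*
$$\lim_{n,d}\mathrm{Pow}_n(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\sqrt{m^\star}\big),\tag{2}$$
*and the threshold $\tau_\alpha=-m^\star/2+\sqrt{m^\star}\,\Phi^{-1}(1-\alpha)$ asymptotically attains level $\alpha$ and this power.*

The degenerate value $m^\star=0$ is covered in Remark B.5.

*Proof sketch.* Fix a coordinate and let $h=a/\sqrt n$. Let $p$ and $q$ be the densities of its standardised output under $H_0$ and $H_1$. Reweighting the law of one sample by $1+aX$ gives a signed measure of mass $1$ and mean $a$, just like the point mass at the target. By symmetry, this reweighting multiplies the output density by exactly $1+hx$. Since mass and mean agree, Fourier inversion gives
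$$|q(x)-(1+hx)p(x)|\le\frac{C(1+a^2)}{n(1+x^2)}.$$
It follows that the characteristic function of $\log(q/p)$ is within $o((1+a^2)/n)$ of that of $\mathcal N(-h^2/2,h^2)$. These errors sum to $o(1)$, so $\ell_n\rightsquigarrow\mathcal N(-m^\star/2,m^\star)$ under $H_0$. A change of measure gives the limit under $H_1$. The complete proof is in Appendix B.

**Connection to Sankararaman et al. (2009).** If $X$ takes two values and $a$ is one of them, the other is $-1/a$, where $1+aX$ vanishes. The reweighted law is then the point mass at $a$, and $q=(1+hx)p$ exactly. This is their formula for the Bernoulli LR. Lemma B.3 extends it, up to second order, to all the laws considered here.

**Connection to the shuffle model.** The symmetry we use is the textbook fact that an i.i.d. summand has the sample mean as its conditional expectation given the sum. Related formulas for likelihood ratios appear in privacy amplification by shuffling. In particular, Shvets (2026) writes the LR of shuffled histograms on a fixed finite alphabet as a linear term plus a residual of order $1/n$, using lattice Edgeworth estimates.

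**Connection to classical tools.** Fourier inversion, with differentiation to obtain decay, is the standard method for local limit theorems (Petrov, 1975). Matching the low moments of one summand goes back to Lindeberg. The passage from $H_0$ to $H_1$ is Le Cam's third lemma (van der Vaart, 1998, Chapter 6). Characteristic functions of privacy losses are used for composition by Zhu et al. (2022), and Gaussian limits of compositions are studied by Dong et al. (2019).

## 4 IMPACT OF THE ASSUMPTIONS

In each of the following examples, all moments are finite and (1) fails.

**I. Dropping regularity.** Let $\mathcal D_j=\mathrm{Bernoulli}(1/2)$ and $z_j^\star=1/4$, so that $m^\star=\tau/4$. Each $n\hat\mu_{n,j}$ lies in $\mathbb Z$ under $H_0$ and in $\mathbb Z+1/4$ under $H_1$. Hence $\xi_n=1$.

**II. Dropping uniformity in (A2).** In the same example, convolve $\mathcal D_j$ with $\mathcal N(0,4^{-j})$. Every coordinate now has a smooth bounded density, (A1) holds, and $m^\star$ is unchanged. The noise in $n\hat\mu_{n,d}$ has variance at most $n4^{-d}\to0$. So the last coordinate still separates the hypotheses, and $\xi_n\to1$.

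**III. Dropping uniformity in (A1).** Let $\mathcal D_j=(1-4^{-j})\mathcal N(0,1)+4^{-j}\mathcal N(0,4^j)$ and $z_j^\star=1$. Then (A2) holds and $m^\star=\tau/2$. With probability tending to one, all entries in the columns $j>\sqrt n$ come from the first component. Thresholding the sum of these output coordinates has limiting advantage $2\Phi(\sqrt\tau/2)-1$, which exceeds (1).

For a common coordinate law, the exact condition is that of Prokhorov's (1952) central limit theorem in total variation.

**Proposition 4.1** (Range of validity). *Suppose that all $\mathcal D_j$ equal one fixed non-degenerate law with a finite third absolute moment. The conclusions of Theorem 3.1 hold for every sequence of targets with $0<m^\star<\infty$ if and only if some convolution power of this law has a nonzero absolutely continuous part.*

## 5 CONCLUSION & FUTURE WORK

The Mahalanobis formula follows from a linear approximation of the likelihood ratio in each coordinate, and symmetry supplies that approximation with no expansion of the densities. It would be interesting to use the same symmetry, which also holds for vectors, to treat dependent coordinates.

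## A OUTLINE OF THE APPENDIX

- Appendix B contains the whole proof of Theorem 3.1. Its outside tools are Fourier inversion, Plancherel's identity and Lévy's continuity theorem.
- Appendix C proves Proposition 4.1. It is not needed for Theorem 3.1.

## B PROOF OF THE MAIN RESULT

### B.1 Notation and Background

When working with one coordinate, we drop the index $j$ and write $X^{(1)},\dots,X^{(n)}$ for independent copies of $X$. The standardised output $\sqrt n(\hat\mu_{n,j}-\mu_j)/\sigma_j$ has law $P$ under $H_0$ and $Q$ under $H_1$, where
$$W\triangleq\frac{X^{(1)}+\dots+X^{(n)}}{\sqrt n}\sim P,\qquad\frac{a+X^{(2)}+\dots+X^{(n)}}{\sqrt n}\sim Q .$$
Put
$$h\triangleq\frac a{\sqrt n},\qquad\varepsilon\triangleq\sqrt{\frac{1+a^2}n},\qquad\varphi(u)\triangleq\mathbb Ee^{iuX}.$$
Since $\sum_j\varepsilon_j^2\to\tau+m^\star$, we have $|h|\le\varepsilon\le C$. We do not assume that $\varepsilon$ is small. Throughout, $n$ is large, and **all constants $c,C>0$ and all $O$ and $o$ terms are uniform in $j$.**

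To treat both cases of (A2) at once, we define a reference measure $\lambda$ and a frequency domain $I$.

- In the continuous case, $\lambda$ is Lebesgue measure and $I=\mathbb R$.
- In the lattice case, $\lambda$ gives mass $b/\sqrt n$ to each point of $(na+b\mathbb Z)/\sqrt n$, and $I=[-\pi/b,\pi/b]$. This lattice carries both $P$ and $Q$. Integrals against $\lambda$ are Riemann sums of mesh $O(n^{-1/2})$.

Let $J=\sqrt n\,I$. Fourier inversion then reads the same in both cases. If a finite signed measure on the support of $\lambda$ has a Fourier transform $\psi$ that is integrable on $J$, its $\lambda$-density is $\frac1{2\pi}\int_Je^{-itx}\psi(t)\,dt$.

We need one classical estimate (see Statulevičius, 1965), which we prove for completeness.

**Lemma B.1.** *We have $|\varphi(u)|\le e^{-c\min(u^2,1)}$ on $I$, and $\int_I|\varphi|^{2k}\le2\pi B$.*

*Proof.* The integral bound follows from Plancherel's identity in the continuous case, and from the length of $I$ in the lattice case.

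Let $V$ be the difference of two independent copies of $Y$. Then
$$1-|\varphi(u)|^{2k}=\mathbb E[1-\cos uV]\ge\tfrac2{\pi^2}\,\mathbb E\big[\mathrm{dist}(uV,2\pi\mathbb Z)^2\big].$$
So it suffices to find a constant $\eta\in(0,1)$ such that, for each nonzero $u\in I$, the inequality $\mathrm{dist}(uV,2\pi\mathbb Z)\ge\eta\min(|u|,1)$ has probability at least $\eta$.

In the lattice case, use the event $V=b$, which has probability at least $B^{-2}$. In the continuous case, $|V|\le2\sqrt k$ with probability at least $1/2$. The values in this range that violate the inequality lie in at most $2\sqrt k|u|+2$ intervals of length $2\eta\min(1,1/|u|)$. As $V$ has density at most $B$, they have probability at most $4B\eta(\sqrt k+1)$. This is below $1/4$ for small $\eta$. ∎

### B.2 The Asymptotic Distribution of the LR Score

We set $e^{is\ell}=0$ when $\ell$ is infinite, for every real $s$ including $s=0$.

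**Lemma B.2** (Asymptotic distribution of the LR score). *Under $H_0$, $\ell_n\rightsquigarrow\mathcal N(-m^\star/2,m^\star)$. Under $H_1$, $\ell_n\rightsquigarrow\mathcal N(m^\star/2,m^\star)$.*

*Proof.* **Step 1: Multiplying over the coordinates.** Fix $s\in\mathbb R$. The output coordinates are independent under both hypotheses, so
$$\mathbb E_0e^{is\ell_n}=\prod_j\chi_j(s),\qquad\chi_j(s)\triangleq\mathbb E_{P_j}e^{is\log(dQ_j/dP_j)}.$$
Complex numbers of modulus at most one satisfy $|\prod_jx_j-\prod_jy_j|\le\sum_j|x_j-y_j|$. By Lemma B.4 below,
$$\Big|\mathbb E_0e^{is\ell_n}-\prod_je^{-(is+s^2)h_j^2/2}\Big|\le o(1)\sum_j\varepsilon_j^2\to0 .$$
As $\sum_jh_j^2\to m^\star$, we get $\mathbb E_0e^{is\ell_n}\to e^{-(is+s^2)m^\star/2}$. The case $s=0$ shows that $\ell_n$ is finite with probability tending to one. Lévy's theorem now gives the limit under $H_0$.

**Step 2: Changing the measure.** For real $y$,
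$$\mathbb P_1(\ell_n\le y)=\mathbb E_0\big[e^{\ell_n}\mathbf 1\{\ell_n\le y\}\big].$$
The function $x\mapsto e^x\mathbf 1\{x\le y\}$ is bounded and has a single discontinuity, so we may pass to the limit. The claim follows because $e^x$ times the density of $\mathcal N(-m^\star/2,m^\star)$ is the density of $\mathcal N(m^\star/2,m^\star)$. ∎

### B.3 The Two Technical Lemmas Behind Lemma B.2

**Lemma B.3** (Linearising the likelihood ratio). *The laws $P$ and $Q$ have $\lambda$-densities $p$ and $q$ such that, uniformly in $x$ in the support of $\lambda$,*
$$p(x)=\gamma(x)+o(1),\qquad q(x)=\gamma_h(x)+o(1),\tag{3}$$
$$|q(x)-(1+hx)p(x)|\le\frac{C\varepsilon^2}{1+x^2}.\tag{4}$$

*Proof.* **Step 1: Bounding the transform of the other samples.** Let
$$f(t)\triangleq\varphi(t/\sqrt n)^{n-1},\qquad w(t)\triangleq1+\min(t^2,n).$$
Since $X$ is standardised, $|\varphi'(u)|\le\min(|u|,1)$ and $|\varphi''|\le1$. Hence each of $|f|,|f'|,|f''|$ is at most $w(t)|\varphi(t/\sqrt n)|^{n-3}$. Splitting the integral at $|t|=\sqrt n$ and applying Lemma B.1,
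$$\int_Jw\,(|f|+|f'|+|f''|)\,dt\le3\int_{\mathbb R}(1+t^2)^2e^{-ct^2/2}\,dt+Cn^{5/2}e^{-c(n-3-2k)}\le C.\tag{5}$$

**Step 2: Proving (3).** The transforms of $P$ and $Q$ are $\varphi(t/\sqrt n)f(t)$ and $e^{iht}f(t)$. By (A1), $\varphi(u)=1-u^2/2+O(|u|^3)$. So $f(t)\to e^{-t^2/2}$ and $\varphi(t/\sqrt n)\to1$ uniformly on each interval $[-T,T]$, and this interval lies in $J$ for large $n$. By (5), the integral of $|f|$ over the rest of $J$ is at most $C/\min(T^2,n)$. Fourier inversion gives (3) on letting $n\to\infty$ and then $T\to\infty$.

**Step 3: Proving (4).** By symmetry of the samples,
$$\mathbb E[hWe^{itW}]=\frac an\sum_{l=1}^n\mathbb E[X^{(l)}e^{itW}]=\mathbb E[aX^{(1)}e^{itW}].$$
Therefore the signed measure $R\triangleq Q-(1+hx)P$ has Fourier transform
$$\hat R=gf,\qquad g(t)\triangleq e^{iht}-\mathbb E\big[(1+aX)e^{itX/\sqrt n}\big].\tag{6}$$
Using $\mathbb EX=0$, $\mathbb EX^2=1$ and (A1), we find
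$$g(0)=g'(0)=0,\qquad|g''|\le\frac{a^2+1+B|a|}n\le C\varepsilon^2 .$$
It follows that $|g|,|g'|,|g''|\le C\varepsilon^2w$. For $t^2\le n$, this is Taylor's formula. For $t^2>n$, use $|g|,|g'|\le2+2|a|$ and $\varepsilon^2w\ge1+a^2$.

The measure $(1+x^2)R$ is finite by (A1), and its transform is $gf-(gf)''$. By the product rule and (5), this transform has $L^1(J)$ norm at most $C\varepsilon^2$. Fourier inversion gives (4). ∎

**Lemma B.4** (Comparison with the Gaussian model). *For each fixed $s\in\mathbb R$,*
$$\chi(s)\triangleq\mathbb E_Pe^{is\log(q/p)}=e^{-(is+s^2)h^2/2}+o(\varepsilon^2).$$

*Proof.* Constants may depend on $s$.

**Step 1: Removing the linear term.** For numbers $p,q\ge0$, let
$$G(p,q)\triangleq p\,(q/p)^{is}-p-is(q-p),$$
where the first term is $0$ if $pq=0$. Probability densities integrate to one, and $\log(\gamma_h/\gamma)=hx-h^2/2$. Thus
$$\chi(s)-1=\int G(p,q)\,d\lambda,\qquad e^{-(is+s^2)h^2/2}-1=\int G(\gamma,\gamma_h)\,dx,\tag{7}$$
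and we must compare these two integrals. The pair $(\gamma,\gamma_h)$ also satisfies (4), by Taylor's formula in the bounded parameter $h$.

For $p,q>0$ we have $G(p,q)=pF(q/p)$, where $F(y)=y^{is}-1-is(y-1)$ is smooth on $(0,\infty)$ and $F(1)=F'(1)=0$. Consequently, with $0/0=0$,
$$|G(p,q)|\le C\,\frac{(q-p)^2}{p+q}.\tag{8}$$
Indeed, this is Taylor's formula if $p/2\le q\le2p$. Otherwise $|q-p|\ge(p+q)/3$, and the trivial bound $|G|\le C(p+q)$ suffices.

**Step 2: Bounding the tails.** Let $r=q-(1+hx)p$. If $|r|\le|hx|p$, the fraction in (8) is at most $4h^2x^2p$. Otherwise it is at most $|q-p|\le2|r|$. So (4) gives
$$|G(p,q)|\le C\varepsilon^2\Big(x^2p+\frac1{1+x^2}\Big).$$
Fix $K\ge1$. Since $\mathbb EW^2=1$, Equation (3) gives
$$\int_{|x|>K}x^2p\,d\lambda=1-\int_{|x|\le K}x^2p\,d\lambda=\int_{|x|>K}x^2\gamma\,dx+o(1).$$
Hence the region $|x|>K$ contributes at most $(C/K+o(1))\varepsilon^2$ to the first integral in (7), with $C$ independent of $K$. The same argument applies to the second integral.

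**Step 3: Comparing on $[-K,K]$.** In this step, constants may depend on $K$. Let $L=q/p$ and $\Lambda=\gamma_h/\gamma$. By (3), both lie in a fixed compact subset of $(0,\infty)$, and $p$ is bounded away from zero. By (4), both equal $1+hx+O(\varepsilon^2)$, which is $1+O(\varepsilon)$.

Thus $L-\Lambda=O(\varepsilon^2)$, while (3) gives $L-\Lambda=o(1)$. The geometric mean of these two bounds is $L-\Lambda=o(\varepsilon)$. Moreover, $F'=O(\varepsilon)$ between $L$ and $\Lambda$, and $F(\Lambda)=O(\varepsilon^2)$. Therefore
$$G(p,q)-G(\gamma,\gamma_h)=p\,\big(F(L)-F(\Lambda)\big)+(p-\gamma)F(\Lambda)=o(\varepsilon^2).$$
In the lattice case, we also replace the Riemann sum of $G(\gamma,\gamma_h)=\gamma F(\Lambda)$ by its integral. This costs $O(\varepsilon^2/\sqrt n)$, since the function and its derivative $\gamma'F(\Lambda)+h\gamma\Lambda F'(\Lambda)$ are both $O(\varepsilon^2)$.

Together with Step 2, the integrals in (7) differ by at most $(C/K+o(1))\varepsilon^2$, with $C$ independent of $K$. Let $n\to\infty$ and then $K\to\infty$. ∎

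### B.4 Proof of Theorem 3.1

By Lemma B.2, for every real $y$,
$$\mathbb P_0(\ell_n\le y)\to\Phi\Big(\frac{y+m^\star/2}{\sqrt{m^\star}}\Big),\qquad\mathbb P_1(\ell_n\le y)\to\Phi\Big(\frac{y-m^\star/2}{\sqrt{m^\star}}\Big).$$
Taking $y=0$ gives (1). Taking $y=\tau_\alpha$ gives limiting level $\alpha$ and limiting power $\Phi(\Phi^{-1}(\alpha)+\sqrt{m^\star})$.

Finally, fix $\eta>0$. For large $n$, the threshold $\tau_\alpha+\eta$ has level below $\alpha$, and $\tau_\alpha-\eta$ has level above $\alpha$. Hence
$$\mathbb P_1(\ell_n>\tau_\alpha+\eta)\le\mathrm{Pow}_n(\alpha)\le\mathbb P_1(\ell_n>\tau_\alpha-\eta).$$
Letting $n\to\infty$ and then $\eta\to0$ gives (2). ∎

**Remark B.5.** If $m^\star=0$, Step 1 of Lemma B.2 shows that $\ell_n\to0$ in $\mathbb P_0$-probability. So $\xi_n=\mathbb E_0(1-e^{\ell_n})_+\to0$, which is (1). The power of any test is within $\xi_n$ of its level, so (2) also holds when ties at the threshold are broken at random. The formula for $\tau_\alpha$ degenerates in this case.

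## C PROOF OF PROPOSITION 4.1

Let $\nu$ be the common law of the $X_j$.

**Necessity.** Suppose that each $\nu^{*n}$ is carried by a Lebesgue-null set $A_n$. By Fubini's theorem, $\int\nu^{*(n-1)}(A_n-a)\,da=0$. So there is $a\ne0$ for which $P$ and $Q$ are mutually singular for every $n$. The target with all $a_j=a$ has $m^\star=\tau a^2$ and $\xi_n=1$.

**Sufficiency.** It is enough to recover Lemma B.4. We take $\lambda$ to be Lebesgue measure and $J=\mathbb R$, and use the standard device of splitting off a smooth component (see Bally and Caramellino, 2014).

**Step 1: Splitting the law.** Some convolution power of $\nu$ dominates a nonzero measure with a bounded density. The convolution of that density with itself is continuous and nonzero. Hence, for some $k$,
$$\nu^{*k}=\theta U+N,$$
where $\theta\in(0,1)$, $N\ge0$, and $U$ is a probability law with a smooth compactly supported density. The inequality $|\varphi|^k\le1-\theta+\theta|\hat U|$, with Lemma B.1 applied to the standardised $U$, gives $|\varphi(u)|\le e^{-c\min(u^2,1)}$.

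With $l=\lfloor(n-1)/k\rfloor$, telescoping gives $\nu^{*(n-1)}=\kappa+\omega$, where
$$\kappa=\theta U*\sum_{v=0}^{l-1}N^{*v}*\nu^{*(n-1-k-kv)},\qquad\omega=N^{*l}*\nu^{*(n-1-kl)}.$$
The measure $\omega$ has mass $(1-\theta)^l$ and third absolute moment at most $Cn^3$. By Hölder's inequality, $\int(1+x^2)\,d\omega\le Ce^{-cn}$.

**Step 2: Bounding the smooth part.** Let $f_0(t)=\hat\kappa(t/\sqrt n)$. For derivatives of order $i\le2$,
$$|f_0^{(i)}-f^{(i)}|\le Ce^{-cn},\qquad|f_0^{(i)}(t)|\le\frac{Cn}{1+t^2/n}.$$
The first bound follows from Step 1. The second holds because $\hat U$ is a Schwartz function and the sum in $\kappa$ is at most $n\,\nu^{*(n-1-k)}$.

For $|t|\le n^4$, use the first bound together with the pointwise bounds on $f,f',f''$ from Lemma B.3. For $|t|>n^4$, use the second. This shows that $f_0$ satisfies (5). It also tends to $e^{-t^2/2}$ uniformly on compact sets.

Up to rescaling by $\sqrt n$, Equation (6) shows that $P$, $Q$ and $R$ are the convolutions of $\kappa+\omega$ with $\nu$, $\delta_a$ and $\delta_a-(1+ax)\nu$. By Steps 2 and 3 of Lemma B.3, the parts coming from $\kappa$ have densities $\gamma+o(1)$, $\gamma_h+o(1)$ and $O(\varepsilon^2/(1+x^2))$. The three remainders have total variation at most $Ce^{-cn}$, because $|a|\le C\sqrt n$.

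**Step 3: Discarding the remainders.** Let $A$ be the union of a null set carrying their singular parts and the set where one of their densities exceeds $n^{-2}$ in absolute value. Then $\lambda(A)$, $P(A)$ and $Q(A)$ are exponentially small.

Since $G$ is homogeneous of degree one, the part of (7) over $A$ may be computed with any dominating measure. By $|G(p,q)|\le C(p+q)$, it is $o(1/n)$ for both integrals. Outside $A$, Equation (3) holds, and (4) holds with an additional error that is at most $n^{-2}$ and has an exponentially small integral. Since $\varepsilon^2\ge1/n$, Steps 2 and 3 of Lemma B.4 apply on the complement of $A$ and give the same conclusion. ∎
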